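# The Worst-Case Error Tail of the Optimal Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal hyperplane (the hard margin SVM without threshold) for linearly separable data in a Hilbert space. Assume that the ratio of the maximum input norm to the margin of the distribution is at most $R$, where $R\ge\sqrt2$. For all sample sizes $n\ge n_0(R)$ and all $0<\epsilon<1$, we determine the worst-case probability that the misclassification error is at least $\epsilon$. Up to a factor depending only on $R$, it equals the probability that a binomial variable with parameters $(n,\epsilon)$ is at most $k=\lfloor (R-1)^2/4\rfloor$. Thus the exponential term $(1-\epsilon)^n$ carries a polynomial factor whose degree jumps exactly at the values $R=1+2\sqrt j$, $j=1,2,\ldots$. The lower bound uses distributions that depend on $n$ and $\epsilon$, and it also applies to the soft margin method with any regularization parameter. We further show that with probability at least $1-\delta$, the error of the optimal hyperplane is at most $(R^2+1.13\ln(1/\delta)+7)/n$.

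## 1 Introduction

In linear classification, the label $y\in\{-1,1\}$ of an input $x$ is predicted by the sign of $w^Tx$. We let $x$ lie in an infinite-dimensional separable Hilbert space, which covers every finite dimension. Only the product $z=xy$ matters, and we denote its distribution by $D$. As in [10], a score of zero counts as a mistake:

$$\mathrm{err}(w)=P_D(w^Tz\le0).$$

Given independent samples $z_1,\ldots,z_n$ from $D$, the optimal hyperplane $w_n$ solves

$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad w^Tz_i\ge1,\quad i=1,\ldots,n.\tag{1}$$

Its soft margin version, with parameter $C>0$, solves

$$\min_w\ \tfrac12\|w\|^2+C\sum_i\max(0,1-w^Tz_i).\tag{2}$$

Let $\mathcal D_R$ be the class of distributions for which there is a vector $w_*$ with $\|w_*\|\le R$ such that $\|z\|\le1$ and $w_*^Tz\ge1$ almost surely. Every bounded problem with a positive margin belongs to such a class after rescaling.

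Zhang [10] proved that the expected error of (2) decays exponentially when $1/(nC)$ is a small enough constant, depending on $D$. His proof does not cover (1). For that formulation he gave a two-point example, in which an outlier of probability $\gamma$ is misclassified until it has been observed. This failure has probability $(1-\gamma)^n$. We ask whether the example is the worst possible: is the probability of an error of size $\epsilon$ always at most a margin-dependent constant times $(1-\epsilon)^n$?

The answer is yes if $R<3$, and no if $R\ge3$. More precisely, define

$$k=\left\lfloor\frac{(R-1)^2}{4}\right\rfloor,\qquad F_k(n,\epsilon)=\sum_{j=0}^k\binom nj\epsilon^j(1-\epsilon)^{n-j}.$$

We prove that for each $R\ge\sqrt2$ there are constants $K_R$ and $n_0(R)$ such that, for $n\ge n_0(R)$ and $0<\epsilon<1$,

$$F_k(n,\epsilon)\ \le\ \sup_{D\in\mathcal D_R}P\big(\mathrm{err}(w_n)\ge\epsilon\big)\ \le\ K_R\,F_k(n,\epsilon).\tag{3}$$

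Section 2 reviews earlier bounds. Section 3 proves the upper bound in (3), together with a companion bound that has explicit constants. Section 4 constructs the example that gives the lower bound.

## 2 Some known results on the optimal hyperplane

Uniform convergence gives dimension-free probability bounds for all large margin separators at once. These bounds contain logarithmic factors; see [4] and the references there.

The leave-one-out method uses the optimality of $w_n$. It gives $E\,\mathrm{err}(w_n)\le R^2/(n+1)$ on $\mathcal D_R$, and this order is optimal [5, 9]. It does not give an exponential tail.

A third approach counts support vectors [1]. For a convex program with $d$ variables and random constraints, Campi and Garatti [3] showed that the probability of violating more than an $\epsilon$ fraction of the constraints is at most $F_{d-1}(n,\epsilon)$, and that this is sharp. In infinite dimension the number of support vectors is unbounded, so their result does not apply. By (3), the worst-case tail nevertheless matches that of a program with $k+1$ variables, up to a factor depending on $R$.

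Exponential convergence of the expected error has been established for regularized methods under several further assumptions [2, 8]. As in [10], the exponents depend on the distribution.

The closest work is that of Hanneke and Kontorovich [7], following their earlier paper [6]. They prove that $\mathrm{err}(w_n)\le648(\hat R^2+\ln(1/\delta))/n$ with probability at least $1-\delta$, where $\hat R$ is the empirical version of $R$. Their proof counts the sets of $\ell$ sample points that are all misclassified once they are deleted, and bounds this number by $e^{8R^2+2\ell}$.

We take from [7] the use of these deletion sets, the identities (6) and (7) below, and the entropy induction that we refine in Section 3.4. Our main new step shows that the number of deletion sets is polynomial in $\ell$, and finds the exact degree. Unlike the bound in [7], ours use the margin of the distribution and not that of the sample.

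## 3 Exponential convergence

Fix $R\ge1$ and $w_*$ with $\|w_*\|\le R$. All data points in this section satisfy $\|z\|\le1$ and $w_*^Tz\ge1$.

The solution $u$ of (1) for any finite list of points satisfies the KKT conditions

$$u=\sum_i\alpha_iz_i,\qquad\alpha_i\ge0,\qquad u^Tz_i=1\ \text{ whenever }\alpha_i>0.\tag{4}$$

For the empty list we put $u=0$. It follows that

$$\sum_i\alpha_i=\|u\|^2\le w_*^Tu,\qquad\|u-w_*/2\|\le R/2,\qquad\|u\|\le R.\tag{5}$$

Given $z_1,\ldots,z_N$ and $B\subseteq\{1,\ldots,N\}$, let $u_B$ be the solution computed from the points outside $B$. Fix coefficients $\alpha_i(B)$ as in (4), with $\alpha_i(B)=0$ for $i\in B$. We say that $B$ *retains* the indices outside it.

For $0\le\tau<1$, call $B$ a *$\tau$-deletion set* if $u_B^Tz_i\le\tau$ for all $i\in B$. Each score $u_B^Tz_i$ is then either at most $\tau$ or at least $1$.

If $B$ is random and $\mu=Eu_B$, then (4) gives

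$$E\|u_B-\mu\|^2=E\,u_B^T(u_B-\mu)=E\sum_i\alpha_i(B)(1-\mu^Tz_i).\tag{6}$$

Finally, let $\mathrm{err}_\tau(w)=P_D(w^Tz\le\tau)$. If the $N$ points are drawn independently from $D$, then conditioning on the retained points gives

$$E\,\#\{\tau\text{-deletion sets of size }\ell\}=\binom N\ell E\,\big[\mathrm{err}_\tau(w_{N-\ell})^\ell\big].\tag{7}$$

### 3.1 A geometric inequality

The thresholds $1+2\sqrt j$ come from the following fact about paths with orthogonal steps.

**Lemma 3.1** *Let $q\ge1$, let $d_0,\ldots,d_q$ be pairwise orthogonal, and put $\mu_l=w_*/2+d_0+\cdots+d_l$. Suppose that for $j=1,\ldots,q$ there is a vector $v_j$ with $\|v_j\|\le1$ and*

$$w_*^Tv_j\ge1,\qquad\mu_{j-1}^Tv_j\le0,\qquad\mu_j^Tv_j\ge1,\qquad\mu_l^Tv_j\notin(0,1)\ \text{ for all }l.$$

*Then $\|\mu_q-w_*/2\|\ge\sqrt q+1/2$.*

*Proof.* Write $s=\|d_0\|^2$ and $t_j=\|d_j\|^2$ for $j\ge1$. We must show that $s+\sum_jt_j\ge q+\sqrt q+1/4$.

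For each $j$ we have $d_j^Tv_j\ge1$. If $\mu_0^Tv_j\le0$, then $d_0^Tv_j\le-1/2$, and Bessel's inequality gives

$$\frac1{t_j}+\frac1{4s}\le1.\tag{8}$$

Otherwise $\mu_0^Tv_j\ge1$. The score of $v_j$ avoids $(0,1)$ and is nonpositive at $\mu_{j-1}$. Hence $d_l^Tv_j\le-1$ for some $1\le l<j$, and

$$\frac1{t_j}+\frac1{t_l}\le1.\tag{9}$$

For $j=1$ the first case occurs, so $s>1/4$. Put $t=\max_jt_j$.

If $q=1$ or $t\le4s$, then (8) holds for every $j$. Thus $t_j\ge1+1/(4s-1)$, and

$$s+\sum_jt_j\ge q+\frac14+\frac{4s-1}4+\frac q{4s-1}\ge q+\frac14+\sqrt q.$$

If $q\ge2$ and $t>4s$, then either of (8) and (9) gives $t_j\ge1+1/(t-1)$. Applying this to all indices except one at which $t_j=t$, we obtain

$$s+\sum_jt_j\ge q+\frac14+(t-1)+\frac{q-1}{t-1}\ge q+\frac14+2\sqrt{q-1}.$$

This suffices because $2\sqrt{q-1}\ge\sqrt q$ for $q\ge2$. $\square$

### 3.2 Number of deletion sets

We show that too many deletion sets would produce a path as in Lemma 3.1 with $q=k+1$. Put $c_0=1/(32R^2(1+R))$, and let

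$$0<\tau\le\frac{c_0}{2(k+1)}.$$

In particular $\tau\le1/4$ and $\tau R^2\le1/32$. In this subsection, a *family* is a nonempty collection of $\tau$-deletion sets of one fixed list, each of size at most $L$, where $L\ge1$. Its *mean* is the average of the vectors $u_B$.

Call a family with mean $\mu$ *regular* if, for every $v$ with $\|v\|\le1$, at most a fraction $\tau$ of its members satisfy $|v^T(u_B-\mu)|>\tau$. A standard energy increment argument produces regular subfamilies.

**Lemma 3.2** *Every family has a regular subfamily containing at least a fraction $c_1=c_1(R,\tau)>0$ of its members.*

*Proof.* Suppose the family is not regular. Then for some $v$ in the unit ball, a fraction $p\ge\tau/2$ of its members satisfy $v^T(u_B-\mu)>\tau$. These deviations have average zero over the family, and are bounded in absolute value by $R$, by (5). Hence $1-p\ge\tau^2/(2R)$.

Let $\mu'$ be the mean of these members and $\mu''$ the mean of the others. Then

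$$p\|\mu'\|^2+(1-p)\|\mu''\|^2\ge\|\mu\|^2+p\|\mu'-\mu\|^2\ge\|\mu\|^2+\tau^3/2.$$

Passing to one of the two parts therefore increases the squared norm of the mean by at least $\tau^3/2$, and keeps at least a fraction $\tau^2/(2R)$ of the members. This can happen at most $2R^2/\tau^3$ times. $\square$

In a regular family, each number $\mu^Tz_i$ is within $\tau$ of some score $u_B^Tz_i$. Every index is therefore either *low*, meaning $\mu^Tz_i\le2\tau$, or *high*, meaning $\mu^Tz_i\ge1-\tau$. A low index is deleted by at least a fraction $1-\tau$ of the members. Consequently there are at most $2L$ low indices.

**Lemma 3.3** *In a regular family with at least two members, at least a fraction $c_0$ of the members retain some low index.*

*Proof.* Distinct deletion sets differ at some index, so their solutions are at distance at least $1-\tau\ge1/2$. For independent uniform members $B$ and $B'$,

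$$E\|u_B-\mu\|^2=\tfrac12E\|u_B-u_{B'}\|^2\ge1/16.$$

Let $f$ be the fraction in question. By (5), the high indices contribute at most $\tau R^2\le1/32$ to the right side of (6). The low indices contribute at most $fR^2(1+R)$. Hence $f\ge c_0$. $\square$

Now suppose that a family has at least $K_\tau L^k$ members, where

$$K_\tau=\frac2{c_1}\left(\frac4{c_0c_1}\right)^k.$$

We construct regular families $\mathcal G_0\supseteq\cdots\supseteq\mathcal G_{k+1}$ with means $\mu_0,\ldots,\mu_{k+1}$. Write $d_0=\mu_0-w_*/2$ and $d_j=\mu_j-\mu_{j-1}$. By (5), these vectors have norm at most $R$.

Take $\mathcal G_0$ from Lemma 3.2. Given $\mathcal G_{j-1}$ with at least two members, where $j\le k+1$, proceed as follows.

1. Discard the members for which $|d_l^T(u_B-\mu_{j-1})|>\tau R$ for some $l<j$. By regularity, this removes a fraction at most $(k+1)\tau\le c_0/2$.
2. By Lemma 3.3 and the pigeonhole principle, some low index of $\mathcal G_{j-1}$ is retained by at least $c_0|\mathcal G_{j-1}|/(4L)$ of the remaining members. Let $v_j$ be the corresponding data point.
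3. Apply Lemma 3.2 to these members, and call the result $\mathcal G_j$.

The choice of $K_\tau$ ensures that $|\mathcal G_j|\ge2$ for $j\le k$, so all $k+1$ steps can be carried out. For $1\le j\le k+1$, the resulting vectors satisfy

$$|d_l^Td_j|\le\tau R\ \ (l<j),\qquad\mu_{j-1}^Tv_j\le2\tau,\qquad\mu_j^Tv_j\ge1,\qquad\mu_l^Tv_j\notin(2\tau,1-\tau)\ \ (\text{all }l).$$

They also satisfy $\|\mu_{k+1}-w_*/2\|\le R/2$.

Suppose that such a family existed for arbitrarily small $\tau$, with $w_*$, $L$ and the list allowed to vary. The vectors $w_*,\mu_0,\ldots,\mu_{k+1},v_1,\ldots,v_{k+1}$ are bounded, and their span embeds isometrically in $\mathbb R^{2k+4}$. Along a subsequence with $\tau\to0$, they converge to vectors satisfying the assumptions of Lemma 3.1 with $q=k+1$. Thus

$$\sqrt{k+1}+1/2\le R/2.$$

This says that $k+1\le(R-1)^2/4$, contrary to the definition of $k$. We have proved the following.

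**Theorem 3.1** *For every $R\ge1$ there are $\tau\in(0,1/4]$ and $K<\infty$, depending only on $R$, with the following property. Suppose that $\|w_*\|\le R$, and that $\|z_i\|\le1$ and $w_*^Tz_i\ge1$ for $i=1,\ldots,N$. Then for every $L\ge1$, there are at most $KL^k$ $\tau$-deletion sets of size at most $L$.*

### 3.3 Tail of the misclassification error

Using (7) for a single $\ell$ would lose a factor of order $\sqrt{n\epsilon}$. To avoid this, we first compare nearby sample sizes. Fix $D\in\mathcal D_R$, take $\tau$ and $K$ from Theorem 3.1, and put

$$P_n=P(\mathrm{err}(w_n)\ge\epsilon),\qquad Q_m=P(\mathrm{err}_\tau(w_m)\ge\epsilon),\qquad c=\frac{\tau^2}{2R^2(1+R)}.$$

Let $(1-c)n\le m\le n$. Delete a uniformly random set $T$ of $n-m$ indices from the sample, and let $u$ be the solution for the remaining points. Since $w_n$ is feasible for the smaller problem, $u^T(w_n-u)\ge0$. With $\alpha_i$ the coefficients of $w_n$, we get

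$$\|w_n-u\|^2\le w_n^T(w_n-u)=\sum_i\alpha_i(1-u^Tz_i)\le(1+R)\sum_{i\in T}\alpha_i.$$

Given the sample, the right side has expectation at most $cR^2(1+R)=\tau^2/2$. So $\|w_n-u\|\le\tau$ with conditional probability at least $1/2$.

Suppose that this happens and that $\mathrm{err}(w_n)\ge\epsilon$. Then the set $\{z:u^Tz\le\tau\}$ has probability at least $\epsilon$. All deleted points avoid it, because their scores under $u$ are at least $1-\tau>\tau$. The deleted points are independent of $u$, and therefore

$$\tfrac12P_n\le Q_m(1-\epsilon)^{n-m}.\tag{10}$$

Now put

$$N=\left\lfloor\frac{(1-c/2)n}{1-\epsilon}\right\rfloor,\qquad L=1+2N\epsilon.$$

Let $I$ be the set of integers $0\le\ell\le L$ with $(1-c)n\le N-\ell\le n$.

If $\ell$ is binomial with parameters $(N,\epsilon)$, then $N-\ell$ has mean within $1$ of $(1-c/2)n$ and variance at most $n$. By Chebyshev's inequality, it lies in $[(1-c)n,n]$ with probability at least $3/4$ once $n\ge n_0(R)$. We also take $n_0(R)>2k$. By Markov's inequality, $P(\ell>L)\le1/2$. Hence $P(\ell\in I)\ge1/4$.

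Combining Theorem 3.1, (7) and (10), we obtain

$$KL^k\ \ge\ \sum_{\ell\in I}\binom N\ell\epsilon^\ell Q_{N-\ell}\ \ge\ \frac{P_n}{2(1-\epsilon)^n}\sum_{\ell\in I}\binom N\ell\epsilon^\ell(1-\epsilon)^{N-\ell}\ \ge\ \frac{P_n}{8(1-\epsilon)^n}.$$

With $t=n\epsilon/(1-\epsilon)$, this gives $P_n\le8K(1+2t)^k(1-\epsilon)^n$. For $k=0$ the right side is $8KF_0(n,\epsilon)$. For $k\ge1$, the first and last terms of $F_k$ show that $F_k(n,\epsilon)\ge(1-\epsilon)^n\max\{1,(t/k)^k\}$. This proves the upper bound in (3).

**Theorem 3.2** *For every $R\ge1$ there are $K_R$ and $n_0(R)$ such that, for all $D\in\mathcal D_R$, $n\ge n_0(R)$ and $0<\epsilon<1$,*

$$P(\mathrm{err}(w_n)\ge\epsilon)\le K_R\,F_k(n,\epsilon).$$

To relate this to the outliers of [10], say that $D$ has *outlier mass at least $\gamma$* if the solution of (1) for any nonempty finite subset of its support has error either zero or at least $\gamma$. Zhang's example has this property when $\gamma\le1/2$. For such a distribution,

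$$E\,\mathrm{err}(w_n)=\gamma\,P(\mathrm{err}(w_n)\ge\gamma)+\int_0^{1-\gamma}P(\mathrm{err}(w_n)\ge\gamma+s)\,ds.$$

If $n\gamma\ge1$ and $n\ge2k$, a termwise comparison gives

$$F_k(n,\gamma+s)\le F_k(n,\gamma)(1+ns)^ke^{-ns/2}.$$

The integral is thus at most a constant, depending only on $R$, times $F_k(n,\gamma)/n\le\gamma F_k(n,\gamma)$.

**Corollary 3.1** *If $D\in\mathcal D_R$ has outlier mass at least $\gamma\in(0,1)$ and $n\ge\max(n_0(R),1/\gamma)$, then*

$$E\,\mathrm{err}(w_n)\le K_R'\,\gamma\,F_k(n,\gamma),$$

*where $K_R'$ depends only on $R$.*

### 3.4 Explicit constants

The constant $K_R$ was obtained by compactness. If we accept the slightly larger exponent $R^2/4$ in place of $k$, the entropy method of [7] can be sharpened to give small explicit constants. In this subsection $\tau=0$. Fix $0<b\le1/11$, and put

$$a=3+\ln\frac1{4eb}\ge3.$$

Let $h(p)$ be the binary entropy in nats, and let $\ln_+=\max(0,\ln)$. We need the inequality

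$$h(p)-bp\le p(1-p)\Big(a+\ln_+\frac1{4p}\Big),\qquad0<p<1.\tag{11}$$

To prove it, consider

$$\psi(p)=\frac{h(p)}{p(1-p)}=\sum_{j\ge0}\frac{p^j+(1-p)^j}{j+1}.$$

This function is convex and symmetric, and $\psi(1/4)=\frac43\ln4+4\ln\frac43<3$. Hence $\psi\le3$ on $[1/4,3/4]$. Next,

$$\psi(p)-\ln\frac1p=\frac{p\ln(1/p)}{1-p}+\frac1p\ln\frac1{1-p}$$

is a sum of two increasing functions. Hence $\psi(p)\le3+\ln\frac1{4p}$ for $p\le1/4$. For $p\ge3/4$, symmetry gives

$$\psi(p)-\frac b{1-p}\le3+\ln\frac1{4(1-p)}-\frac b{1-p}\le a,$$

since the middle expression is largest at $1-p=b$. This proves (11).

Let $B$ be a random deletion set of a fixed list, with an arbitrary law, and let $B_0$ be the set of indices that it deletes with probability one. Put $\mu=Eu_B$, $V=E\|u_B-\mu\|^2$ and $A=E\|u_B\|^2$. We claim that the entropy of $B$ satisfies

$$H(B)\le b\,E|B\setminus B_0|+\Big(a+\ln\frac1{4\theta}\Big)V+\theta A\qquad\text{for all }0<\theta\le\tfrac14.\tag{12}$$

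We use induction on the number of values of $B$. The claim is trivial for one value. Otherwise $V>0$, and it suffices to treat the minimizing choice $\theta=\min(1/4,V/A)$.

By (5) and (6), some index $i$ has $E\alpha_i(B)>0$ and $1-\mu^Tz_i\ge V/A\ge\theta$. These two facts imply that $p=P(i\in B)$ lies in $(0,1)$. Let

$$g=E[u_B^Tz_i\mid i\notin B]-E[u_B^Tz_i\mid i\in B]\ge1.$$

Since $\mu^Tz_i\ge1-pg$, we have $pg\ge\theta$.

Condition on whether $i\in B$. On average, this lowers the entropy by $h(p)$ and leaves $A$ unchanged. It lowers $E|B\setminus B_0|$ by at least $p$, because $i$ joins $B_0$ when it is deleted. By the law of total variance, it lowers $V$ by at least $p(1-p)g^2$. Applying (12) to the two conditional laws with the same $\theta$, we see that it remains to check

$$h(p)-bp\le p(1-p)g^2\Big(a+\ln\frac1{4\theta}\Big).$$

This follows from (11), since $\ln_+\frac1{4p}\le\ln\frac1{4\theta}+\ln g$ and $\ln g\le a(g^2-1)$. The claim is proved.

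By (5), $\|\mu\|\ge w_*^T\mu/R\ge A/R$, so $V\le A-A^2/R^2$. Maximizing over $A$ gives

$$aV+\frac A4\le\frac{R^2}4\Big(a+\frac12+\frac1{16a}\Big)\le\frac{R^2}4\ln\frac{3.11}b.$$

Apply (12) with $\theta=1/4$ to the uniform law on the deletion sets of size $\ell$. Their number is at most $e^{b\ell}(3.11/b)^{R^2/4}$. By (7) with $N=n+\ell$,

$$E\big[(n\,\mathrm{err}(w_n))^\ell\big]\le\ell!\,e^{b\ell}(3.11/b)^{R^2/4}.\tag{13}$$

For $0<\delta\le1$, put

$$\Lambda=\frac{R^2}4\ln\frac{3.11}b+\ln\frac1\delta,\qquad U=e^b\big(\Lambda+\ln(\Lambda+1)+3\big),$$

and take $\ell=\lceil\Lambda\rceil$. We have $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$. Also $\ell(e\sqrt\ell)^{1/\ell}\le\ell+2+\ln\ell$, because $e^s\le1+2s$ on $[0,1]$. The right side of (13) is therefore at most $\delta U^\ell$.

Markov's inequality now gives $P(n\,\mathrm{err}(w_n)>U)\le\delta$. Jensen's inequality gives $nE\,\mathrm{err}(w_n)\le U$, with $U$ evaluated at $\delta=1$.

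Take $b=1/11$, so that $e^b<1.0952$ and $\Lambda\le0.8832R^2+\ln(1/\delta)$. Use $\ln(\Lambda+1)\le\Lambda/32+2.5$ for the probability bound, and $\ln(\Lambda+1)\le\Lambda/400+5$ for the expectation.

**Theorem 3.3** *For all $R\ge1$, $D\in\mathcal D_R$, $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathrm{err}(w_n)\le\frac{R^2+1.13\ln(1/\delta)+7}{n}.$$

*Moreover, $E\,\mathrm{err}(w_n)\le(0.97R^2+9)/n$.*

Thus the coefficient of $R^2$ in the leave-one-out bound can be kept in a high probability bound. For the expected error, that coefficient is not optimal when $R$ and $n$ are large.

## 4 Example

We now prove the lower bound in (3). For $\sqrt2\le R<3$ we have $k=0$, and two orthonormal points with probabilities $1-\epsilon$ and $\epsilon$ suffice. With probability $(1-\epsilon)^n$ the second point is not observed, and both (1) and (2) give it score zero.

For larger $R$, we spread the outlier of [10] over many directions. The first $k$ observed outliers are then fitted one by one, and all the others remain misclassified.

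**Example 4.1** Let $R\ge3$, $n>2k$ and $\beta_0=R(R-1)/4$. For a large integer $J$, choose pairwise orthogonal vectors $f,g,e_1,\ldots,e_J$ with

$$\|f\|^2=\frac1{\beta_0},\qquad\|g\|^2=\frac1R,\qquad\|e_i\|^2=1-\frac1R.$$

Each *outlier* $g+e_i$ has probability $p=\epsilon/(J-k)$. The *main point* $f-g$ has probability $1-Jp$.

The outliers have norm one, and $\|f-g\|^2=\frac4{R(R-1)}+\frac1R\le1$. The vector $w_*=Rg+2\beta_0f$ gives score one to every point, and $\|w_*\|^2=R+4\beta_0=R^2$. So the distribution belongs to $\mathcal D_R$.

Suppose that the sample consists of $j\le k$ distinct outliers and $n-j$ copies of the main point. Let $w$ solve (2) for any $C$, where $C=\infty$ stands for (1). The KKT conditions express $w$ as a combination of the sample points with coefficients in $[0,C]$. A positive coefficient implies a score at most one, and a coefficient below $C$ implies a score at least one.

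Let $\beta$ be the total coefficient of the main point. Let $\alpha_i$ be the coefficients of the observed outliers, and $\sigma$ their sum. Then

$$w=\beta f+(\sigma-\beta)g+\sum_i\alpha_ie_i,$$

so every unobserved outlier has score $(\sigma-\beta)/R$.

Assume that $\sigma>\beta$. Since $n-j>j$, some copy of the main point has a coefficient below $C$. Therefore

$$1\le w^T(f-g)=\frac\beta{\beta_0}-\frac{\sigma-\beta}R,$$

which gives $\sigma>\beta>\beta_0$. Some observed outlier then has $\alpha_i>\beta_0/k\ge R/(R-1)$. Its score is

$$\frac{\sigma-\beta}R+\alpha_i\Big(1-\frac1R\Big)>1,$$

which contradicts $\alpha_i>0$.

Hence $\sigma\le\beta$. All unobserved outliers are misclassified, and $\mathrm{err}(w)\ge(J-k)p=\epsilon$. The probability of a sample of this kind is

$$\sum_{j=0}^k\binom nj\,J(J-1)\cdots(J-j+1)\,p^j(1-Jp)^{n-j},$$

which tends to $F_k(n,\epsilon)$ as $J\to\infty$. $\square$

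This completes the proof of (3). The bad event is the same for every $C$, so a data-dependent choice of the regularization parameter does not avoid it. If $(R-1)^2/4$ is not an integer, the same argument excludes $\sigma=\beta$. The mistakes in Example 4.1 then have strictly negative scores.

The example also shows that Corollary 3.1 is sharp, up to a factor depending on $R$, for $R\ge\sqrt2$ and $\gamma\le1/3$. Take $\epsilon=\gamma$. It suffices to check that the outlier mass is at least $\gamma$, which is clear for the two-point distribution. In Example 4.1, the argument above covers (1) for subsets containing the main point and at most $k$ outliers. Two cases remain.

- A subset without the main point gives that point a negative score. The error is then at least $1-Jp\ge\gamma$ for large $J$.
- A subset with the main point and $j>k$ outliers gives error zero. Otherwise $\sigma\le\beta$, so $\beta>0$ and the main point has score one, which implies $\beta\le\beta_0$. But the outlier constraints force $\alpha_i\ge R/(R-1)$, and so $\sigma\ge jR/(R-1)>\beta_0$.

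Finally, fix $n\epsilon=t$ and let $n\to\infty$. The lower bound in (3) tends to $e^{-t}\sum_{j\le k}t^j/j!$. Together with Theorem 3.2, this shows that a bound $P(\mathrm{err}(w_n)\ge\epsilon)\le Ke^{-n\epsilon}$, with $K$ independent of $n$, $\epsilon$ and $D\in\mathcal D_R$, exists if and only if $R<3$.

## 5 Conclusion

We determined the worst-case error tail of the optimal hyperplane on bounded data with a margin, for $n\ge n_0(R)$ and up to a factor depending only on $R$. The two-point example of [10] has the correct exponential rate. Once $R\ge3$, it misses a polynomial factor of degree exactly $\lfloor(R-1)^2/4\rfloor$. In Example 4.1, this degree is the number of outliers that the method fits individually before it classifies the remaining ones correctly.

Two quantities remain undetermined. We have no explicit value for $K_R$. We also do not know the best coefficient of $R^2/n$ in the expected error for large $R$: the usual example with orthonormal points gives the lower bound $1/e$, and Theorem 3.3 gives the upper bound $0.97$.
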